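# On Packing Bounds for Pure Privacy in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when packing arguments give the true error of pure differential privacy. Boedihardjo, Strohmer and Vershynin (2024) showed that packing numbers and diameters of balls determine the optimal error when error is measured in an ultrametric. They asked whether this holds for every pair of metrics, perhaps up to logarithmic factors. We show that it does not: after any constant rescaling of the privacy parameter, the gap can be polynomial. Our main result is that the characterization does hold, for every query and every pair of metrics, up to factors $2^{O(\sqrt{\log d})}$ in privacy and error. Here $d$ is either the doubling dimension of the answer space or the privacy parameter times the diameter of the data space. The exponential mechanism loses a factor of order $d$. With the same subpolynomial loss, we obtain a mechanism that is locally minimax optimal at every dataset, and an equivalence between private estimation and list decoding in every dimension.

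## 1 Introduction

Pure differential privacy (Dwork et al., 2006) limits how quickly the output distribution of an algorithm can change with its input. The standard way to prove a lower bound for it is the packing argument (Hardt and Talwar, 2010). Suppose that changing $r$ records of one dataset can produce more than $e^{2\alpha r}$ well-separated answers. An $\alpha$-private algorithm cannot give enough probability to all of them, so it must be inaccurate somewhere.

Boedihardjo, Strohmer and Vershynin (2024), henceforth BSV, asked whether this is the only obstruction. They allow one arbitrary metric for privacy and another for error. They summarize the packing lower bounds in two numbers, the *entropic scale* and the *diametric scale*. They prove matching upper bounds in two cases: when the metrics coincide on a connected space, and when the error metric is an ultrametric. Their open problem (iii) asks whether the ultrametric theorem extends to all pairs of metrics, "perhaps up to logarithmic factors".

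Both solved cases are restrictive. In a typical learning problem, privacy is measured by Hamming distance between samples, and error by an unrelated distance between parameters or distributions. The general tool here is the exponential mechanism (McSherry and Talwar, 2007), applied to the number of records that must change to produce a given answer. Its guarantee pays for the full dimension of the answer space, even when few answers are reachable from any one dataset. The same cost appears in instance-optimal release (Asi and Duchi, 2020) and in reductions from privacy to robustness (Asi, Ullman and Zakynthinou, 2023).

We reduce this cost from $d$ to $d^{o(1)}$, with no linear or convex structure on either space.

### 1.1 Main Contributions

- **Packing is tight up to subpolynomial factors.** For every query and every integer $t\ge1$, the packing bound can be attained within a factor $O(2^t)$ in privacy and $O(t\,d^{1/t})$ in error (Theorem 3.2). Taking $t\approx\sqrt{\log_2 d}$ makes both factors $2^{O(\sqrt{\log d})}$.

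- **Logarithmic factors in the error do not suffice.** There is a single bounded space on which the gap is polynomial after every constant rescaling of the privacy parameter (Theorem 4.2). This answers the question of BSV negatively. Holding the error within a constant factor likewise forces a polynomial loss in privacy (Example 4.3).

- **Instance optimality in high dimension.** One mechanism competes, at every dataset, with the best mechanism designed for a ball around that dataset (Theorem 3.3). The radius of the ball is nearly the smallest possible.

- **Private estimation is list decoding.** Up to $d^{o(1)}$ factors, a parameter can be estimated $\alpha$-privately exactly when it can be list decoded from $r$ corruptions with lists of size $e^{\alpha r}$, for all $r$ at once (Theorem 3.4).

The main difficulty is that a packing bound only says that the reachable answers form few clusters. The clusters can differ in size by a factor $e^{\Theta(d)}$, so large ones overwhelm small ones in the exponential mechanism. In an ultrametric, the clusters come from a fixed partition and each can be given equal weight. In a general metric they overlap and depend on the data, and so does any weighting that balances them. We balance them in several rounds and track the privacy cost of each round.

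### 1.2 Related Work

**Geometry of privacy.** Metric privacy is due to Chatzikokolakis et al. (2013). The closest work to ours is that of BSV, summarized in Appendix A. For linear queries with Euclidean error, Hardt and Talwar (2010) and Bhaskara et al. (2012) match volume lower bounds up to polylogarithmic factors. Their loss is smaller than ours in that setting, and their proofs rely on convexity. Bun et al. (2019) use global packings and covers for private distribution learning.

**Instance optimality and robustness.** Asi and Duchi (2020) compare the inverse sensitivity mechanism with a two-point local minimax risk. For general finite answer sets, their Corollary 3.2 inflates the privacy parameter by roughly the logarithm of the number of answers. Dwork and Lei (2009), Asi, Ullman and Zakynthinou (2023), and Hopkins et al. (2023) turn robust estimators into private ones. The general equivalence of Asi, Ullman and Zakynthinou concerns low-dimensional parameters. Afzali, Ashtiani and Liaw (2025) use a different, stable form of list decoding for approximate privacy.

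**Other related work.** Our iteration resembles the Blahut–Arimoto algorithm (Blahut, 1972; Arimoto, 1972), with its mixture replaced by a maximum-likelihood envelope as in Shtarkov (1987). Repeated thinning by local degree also appears in distributed graph algorithms (Gfeller and Vicari, 2007). We use no results from these works.

## 2 Preliminaries

### 2.1 Queries and Mechanisms

Let $(Z,\rho)$ be a metric space of datasets, $(Y,\sigma)$ a metric space of answers, and $f:Z\to Y$ a query. Balls are closed and are written $B(x,r)$ in both spaces. Logarithms are natural unless a base is shown. BSV consider the case $Y=Z$, $f=\mathrm{id}$, which they call a *bimetric space*.

**Definition 2.1 (Privacy).** A mechanism $M$ assigns to each $x\in Z$ a random answer $M(x)\in Y$. It is *$\alpha$-private* if, for all $x,x'$ and all Borel sets $E$,
$$\Pr[M(x)\in E]\le e^{\alpha\rho(x,x')}\Pr[M(x')\in E].$$

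When $\rho$ is Hamming distance, this is pure $\alpha$-differential privacy.

**Definition 2.2 (Optimal Error).** Let
$$\mathsf A(\alpha)=\inf_M\sup_{x\in Z}\mathbb E\,\sigma(M(x),f(x)),$$
where $M$ ranges over $\alpha$-private mechanisms. The *local minimax error* $\mathsf A_{x,r}(\alpha)$ is the same quantity with $Z$ replaced by $B(x,r)$.

Local minimax error is monotone under inclusion of balls, is at most $\mathsf A(\alpha)$, and vanishes at $r=0$.

### 2.2 Packing Scales

A set is *$s$-separated* if its pairwise distances exceed $s$. Let $N(E,s)$ be the supremum of the sizes of $s$-separated subsets of $E$. The balls of radius $s$ around a maximal such subset cover $E$.

**Definition 2.3 (Entropic and Diametric Scales; BSV).**
$$\mathsf E(\alpha)=\inf\{s>0:\ N(f(B(x,r)),s)\le e^{\alpha r}\text{ for all }x\in Z,\ r>0\},$$
$$\mathsf D(\alpha)=\sup_{x\in Z,\ r>0}e^{-\alpha r}\operatorname{diam}f(B(x,r)).$$

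Both scales are non-increasing in $\alpha$. We need the following local form of the standard lower bounds, proved in Appendix A.

**Lemma 2.1.** If $s>0$ and $s\ge8\mathsf A_{x,r}(\alpha)$, then $N(f(B(x,r)),s)\le e^{2\alpha r}$. Moreover, every $z\in B(x,r)$ satisfies
$$\sigma(f(x),f(z))\le2e^{\alpha\rho(x,z)}\mathsf A_{x,r}(\alpha).$$
In particular, $\mathsf E(2\alpha)\le8\mathsf A(\alpha)$ and $\mathsf D(\alpha)\le4\mathsf A(\alpha)$.

**Definition 2.4 (Growth).** For $d\ge1$, the space $Y$ has *growth $d$ at scale $s$* if $N(B(u,ks),s)\le(4k)^d$ for all $u\in Y$ and all integers $k\ge1$.

We say that $Y$ has *doubling dimension at most $d$* if each ball is covered by $2^d$ balls of half its radius. Such a space has growth $d$ at every scale. Indeed, $B(u,ks)$ is covered by $2^{d\lceil\log_2(2k)\rceil}\le(4k)^d$ balls of radius $s/2$, and each holds at most one point of an $s$-separated set. We always take $d\ge1$.

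## 3 Characterizations of Private Accuracy

This section gives the mechanism and its three consequences. The proofs are in Appendix B. The mechanisms are information-theoretic, and we make no claim about running time.

### 3.1 Selection among Few Clusters

An *$\alpha$-score* is a function $g:Z\times Y\to[0,\infty]$ such that $g(x,u)\le g(x',u)+\alpha\rho(x,x')$ for all $x,x',u$. Call a dataset $x$ *good at scale $s$* if:

1. $g(x,u_0)=0$ for some $u_0\in Y$; and
2. for each integer $k\ge1$, the set $\{u:g(x,u)<k\}$ is covered by at most $e^k$ balls of radius $s$.

**Theorem 3.1 (Private Selection).** Let $Y$ have growth $d$ at scale $s$, let $g$ be an $\alpha$-score, and let $t\ge1$ be an integer. Put
$$S=12\,t\,d^{1/t}s,\qquad q(x,y)=\inf\{g(x,u):\sigma(y,u)\le S\}.$$
There is a $2^{t+3}\alpha$-private mechanism $M$ with countable range such that, at every $x$ that is good at scale $s$,
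$$\Pr[q(x,M(x))>r]\le e^{11-2r}\qquad\text{for all }r\ge0.$$

Privacy holds on all of $Z$. Accuracy at $x$ uses the covering condition only at $x$.

To construct $M$, fix a maximal $s$-separated set $\mathcal N\subseteq Y$ and set
$$\lambda_i=4d^{1-i/t}/s,\qquad i=0,\dots,t.$$
Start from $w_0(x,y)=1$ for $y\in\mathcal N$. For $i=0,\dots,t$ and $u\in Y$, define
$$W_i(x,u)=\sum_{y\in\mathcal N}w_i(x,y)e^{-\lambda_i\sigma(y,u)},\qquad
\nu_i(y\mid x,u)=\frac{w_i(x,y)e^{-\lambda_i\sigma(y,u)}}{W_i(x,u)},\tag{1}$$
$$w_{i+1}(x,y)=\sup_{u\in Y}e^{-2g(x,u)}\nu_i(y\mid x,u).\tag{2}$$
The mechanism outputs $y\in\mathcal N$ with probability
$$\Pr[M(x)=y]\ \propto\ w_{t+1}(x,y)\,e^{-2q(x,y)}.\tag{3}$$

In each round, every candidate $u$ spreads one unit of mass around itself, and we take the envelope of these distributions. Candidates in one cluster use similar distributions, so the envelope has total mass at most $e^{2\lambda_is+2}$. Once the total mass is this small, the next round can use a flatter kernel without moving the mass much farther. The flatter kernel in turn gives a smaller envelope. After the last round, the total mass is constant, and a constant amount of it lies near $u_0$.

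### 3.2 Worst-Case Error

**Theorem 3.2 (Characterization of the Optimal Error).** Let $d\ge1$. Suppose that either $Y$ has doubling dimension at most $d$, or $\alpha\operatorname{diam}(Z)\le d$. Then, for every query $f$ and every integer $t\ge1$,
$$\mathsf A(2^{t+3}\alpha)\le12\,t\,d^{1/t}\,\mathsf E(\alpha)+500\,\mathsf D(\alpha).$$

For $d\ge2$, take $t=\lceil\sqrt{\log_2d}\,\rceil$ and $\kappa=12t2^t=2^{O(\sqrt{\log d})}$. Applying the theorem at $\alpha/\kappa$, together with Lemma 2.1, gives
$$\max\left\{\tfrac18\mathsf E(2\alpha),\ \tfrac14\mathsf D(\alpha)\right\}\ \le\ \mathsf A(\alpha)\ \le\ \kappa\,\mathsf E(\alpha/\kappa)+500\,\mathsf D(\alpha/\kappa).\tag{4}$$
For datasets of $n\ge2$ records and $\alpha\le1$, we may take $d=n$ whatever the answer space is.

### 3.3 Instance Optimality

**Theorem 3.3 (Local Minimax Optimality).** Let $Y$ have doubling dimension at most $d$ and diameter at most $\Delta$. Let $0<\eta\le\Delta$, let $t\ge1$ be an integer, and put $r=(8d/\alpha)\log(8\Delta/\eta)$. For every query $f$ there is a $2^{t+5}\alpha$-private mechanism $M$ such that
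$$\mathbb E\,\sigma(M(x),f(x))\le1200\,t\,d^{1/t}\bigl(\mathsf A_{x,r}(\alpha)+\eta\bigr)\qquad\text{for every }x\in Z.$$

The competing mechanism is told the ball $B(x,r)$ and needs to be private only there. With $t$ as in (4) and total budget $\varepsilon=2^{t+5}\alpha$, the radius is $d^{1+o(1)}\varepsilon^{-1}\log(8\Delta/\eta)$. Example 4.4 shows that a radius of order $d/\varepsilon$ is necessary.

### 3.4 Private Estimation and List Decoding

Let $\mathcal P$ be a family of distributions on a set $\mathcal X$, with parameters $\theta(P)\in Y$. We take $\mathcal X$ countable to avoid measurability conditions. Give $Z=\mathcal X^n$ the Hamming metric.

**Definition 3.1 (List Decoder).** A *list decoder of rate $\alpha$* assigns to every $x\in Z$ and integer $r\ge0$ a list $L_r(x)\subseteq Y$ of size at most $e^{\alpha r}$. It *recovers $u$ from $z$ at radius $s$* if, for every $r$ and every $x\in B(z,r)$, the list $L_r(x)$ has a point within $s$ of $u$. It has *radius $s$ and failure probability $\beta$* if, for each $P\in\mathcal P$, it recovers $\theta(P)$ from $z\sim P^n$ at radius $s$ with probability at least $1-\beta$.

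**Theorem 3.4 (Equivalence with List Decoding).** Let $s>0$ and $0<\beta<1$.

(i) Suppose an $\alpha$-private estimator is within $s$ of $\theta(P)$ with probability at least $1-\beta$, for every $P\in\mathcal P$. Then there is a list decoder with rate $2\alpha$, radius $2s$ and failure probability $4\beta$.

(ii) Suppose $Y$ has doubling dimension at most $d$, and there is a list decoder with rate $\alpha$, radius $s$ and failure probability $\beta$. Then, for each integer $t\ge1$, some $2^{t+3}(11+\log(1/\beta))\alpha$-private estimator is within $14\,t\,d^{1/t}s$ of $\theta(P)$ with probability at least $1-2\beta$, for every $P\in\mathcal P$.

For $r<(\log2)/\alpha$ the lists have at most one element, which is ordinary robustness to $r$ corruptions. Theorem 3.4 identifies what privacy requires beyond this in high dimension: the ambiguity may grow at most exponentially with the number of corruptions.

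## 4 Limits of the Characterization

We now show that neither loss in (4) can be made constant without making the other polynomial. The proofs are in Appendix C.

### 4.1 Constant Loss in Privacy Forces Polynomial Loss in Error

**Example 4.1.** For all integers $c\ge1$ and $K\ge2^{12}$, there is a bimetric space with $\sigma\le\rho$ and $\log_2|Z|\le2K^{12c}$ such that, at $\alpha=3\log K$,
$$\mathsf E(\alpha)\le1,\qquad\mathsf D(\alpha)\le1,\qquad\mathsf A(c\alpha)\ge\sqrt K/2.$$

Put $m=12c$ and $Z=\prod_{j=1}^m\{0,1\}^{K^j}$. With $H_j$ denoting Hamming distance in block $j$, set
$$\rho=\max_jH_j,\qquad\sigma=\max_jK^{1-j}H_j.$$
At any given radius, the small blocks have few points and the large blocks barely move, so only two blocks matter for packing. A private mechanism must pay for all $m$ blocks.

This space has doubling dimension at most $d=2K^{12c}$. Hence, when the privacy parameter is multiplied by a fixed integer $c\ge16$, the worst ratio $\mathsf A(c\alpha)/(\mathsf E(\alpha)+\mathsf D(\alpha))$ is polynomial in $d$. By Example 4.1 and Theorem 3.2, its exponent lies between $1/(24c)$ and $1/(\lfloor\log_2c\rfloor-3)$.

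Combining these examples rules out logarithmic factors even if the constants may depend on the space.

**Theorem 4.2 (Failure of a Logarithmic Characterization).** There is a countable bimetric space with $\sigma\le\rho\le1$ and the following property. For every integer $c\ge1$, there are arbitrarily large $\alpha$ with
$$\mathsf A(c\alpha)\ \ge\ \tfrac14\,\alpha^{1/(26c)}\bigl(\mathsf E(\alpha)+\mathsf D(\alpha)\bigr)\ >\ 0.$$

### 4.2 Constant Loss in Error Forces Polynomial Loss in Privacy

**Example 4.3.** For all integers $m\ge1$ and $K\ge4$, there is a bimetric space with $\log_2|Z|\le2K^m$ such that
$$\mathsf E(2)\le1,\qquad\mathsf D(2)\le1,\qquad\mathsf A(K/2)\ge m/2.$$

Again take $Z=\prod_{j=1}^m\{0,1\}^{K^j}$. Now $\sigma(x,x')$ is the number of blocks in which $x$ and $x'$ differ, and $\rho(x,x')=K^{j-1}$ for the last such block $j$. Fixing $m$ gives the polynomial loss. Taking $K=m$ shows that the factor $\kappa$ in (4) must be $\Omega(\log d/\log\log d)$.

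### 4.3 The Neighborhood Must Grow with the Dimension

**Example 4.4.** Let $Y$ consist of $2^d$ points at mutual distance $1$, and suppose $n=\lfloor(d-1)(\log2)/\varepsilon\rfloor\ge1$. Let $f$ return a most frequent entry of $x\in Y^n$. Every constant dataset has local minimax error zero at each radius below $n/2$. Yet every $\varepsilon$-private mechanism has error at least $1/2$ at some constant dataset.

## 5 Discussion

Packing numbers and diameters determine the optimal error of every query up to subpolynomial factors in privacy and error. With only a constant change in the privacy parameter, as in the theorem of BSV, they do not determine it up to logarithms.

We have not found the smallest common factor $\kappa$ in (4). It lies between $\Omega(\log d/\log\log d)$ and $2^{O(\sqrt{\log d})}$. In particular, our results leave open whether polylogarithmic factors suffice for all metrics when they are also allowed inside the privacy parameter. The factor $2^t$ in our bound comes from the data-dependent denominator in (1), which doubles the privacy cost in each round.

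## A Earlier Results and Packing Lower Bounds

BSV prove two upper bounds, with $\lesssim$ hiding absolute constants.

- If $\rho=\sigma$ and $Z$ is connected, then $\mathsf E(2\alpha)\lesssim\mathsf A(\alpha)\lesssim\mathsf E(\alpha/3)$ (their Theorem 1.6).
- If $\sigma$ is an ultrametric, then $\mathsf E(2\alpha)+\mathsf D(2\alpha)\lesssim\mathsf A(\alpha)\lesssim\mathsf E(\alpha/3)+\mathsf D(\alpha/7)$ (their Theorem 1.8).

Their problem (iii) concerns the second statement. Lemma 2.1 is a local version of their Theorems 3.1 and 3.2.

**Proof of Lemma 2.1.** Let $M$ be $\alpha$-private on $B(x,r)$ with worst-case expected error $a$. Take $z_1,\dots,z_p\in B(x,r)$ whose answers are pairwise more than $s$ apart. The balls $B(f(z_i),s/2)$ are disjoint. By Markov's inequality and privacy, $M(x)$ lies in each with probability at least $e^{-\alpha r}(1-2a/s)$.

Letting $a$ approach $\mathsf A_{x,r}(\alpha)\le s/8$ gives $p\le\frac43e^{\alpha r}$. If $p\ge2$, then $e^{\alpha r}\ge\frac32$, so $p\le e^{2\alpha r}$. The case $p=1$ is immediate.

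For $z\in B(x,r)$, privacy gives
$$\sigma(f(x),f(z))\le\mathbb E\,\sigma(M(x),f(x))+\mathbb E\,\sigma(M(x),f(z))\le a+e^{\alpha\rho(x,z)}a.$$
This proves the second claim. The global bounds follow from $\mathsf A_{x,r}\le\mathsf A$ and the triangle inequality. ∎

## B Proofs in Section 3

### B.1 Proof for Private Selection

If no dataset is good, a constant mechanism satisfies Theorem 3.1. Assume therefore that a good dataset exists. Then, for every $x$, the function $g(x,\cdot)$ is finite somewhere.

The growth condition makes $\mathcal N$ countable and gives $\sum_{y\in\mathcal N}e^{-\lambda\sigma(y,u)}<\infty$ for all $\lambda>0$ and $u\in Y$. By induction, $0<w_i\le1$ and $0<W_i<\infty$. Thus (1) and (2) are well defined at every dataset.

In the next two lemmas we fix a good $x$, fix $u_0$ with $g(x,u_0)=0$, and drop $x$ from the notation.

**Lemma B.1 (Total Mass).** For $i=0,\dots,t$, we have $\sum_yw_{i+1}(y)\le e^{2\lambda_is+2}$.

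*Proof.* Suppose $\sigma(u,v)\le s$. Replacing $u$ by $v$ changes the numerator and the denominator in (1) by a factor of at most $e^{\lambda_is}$ each. Hence $\nu_i(y\mid u)\le e^{2\lambda_is}\nu_i(y\mid v)$.

Let $C_k$ be a set of at most $e^k$ centers whose $s$-balls cover $\{g<k\}$. Each $u$ of finite score has $k-1\le g(u)<k$ for some $k\ge1$. Therefore
$$w_{i+1}(y)\le e^{2\lambda_is}\sum_{k\ge1}e^{-2(k-1)}\sum_{v\in C_k}\nu_i(y\mid v).$$
Each $\nu_i(\cdot\mid v)$ is a probability distribution. Summing over $y$ gives at most $e^{2\lambda_is}\sum_{k\ge1}e^{2-k}\le e^{2\lambda_is+2}$. ∎

**Lemma B.2 (Mean Distance).** Write $\nu_i=\nu_i(\cdot\mid u_0)$ and $m_i=\mathbb E_{y\sim\nu_i}\sigma(y,u_0)$. Then $m_0\le3s$, and $m_{i+1}\le m_i+\frac52d^{1/t}s$ for $0\le i<t$.

*Proof.* Some point of $\mathcal N$ is within $s$ of $u_0$, so $W_0(u_0)\ge e^{-4d}$. The growth condition and the inequality $k\le e^{k-1}$ give
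$$\sum_ye^{-2d\sigma(y,u_0)/s}\le\sum_{k\ge1}(4k)^de^{-2d(k-1)}\le\frac{4^d}{1-e^{-1}}\le e^{2d}.$$
Since $\lambda_0=4d/s$, it follows that $\mathbb E_{\nu_0}e^{2d\sigma(y,u_0)/s}\le e^{6d}$. Jensen's inequality yields $m_0\le3s$.

Now let $0\le i<t$ and write $\lambda=\lambda_{i+1}$. Taking $u=u_0$ in (2) gives $w_{i+1}\ge\nu_i$. By Jensen's inequality,
$$W_{i+1}(u_0)\ge\mathbb E_{\nu_i}e^{-\lambda\sigma(y,u_0)}\ge e^{-\lambda m_i}.$$
Another application of Jensen's inequality, followed by Lemma B.1, gives
$$e^{\lambda m_{i+1}}\le\mathbb E_{\nu_{i+1}}e^{\lambda\sigma(y,u_0)}=\frac{\sum_yw_{i+1}(y)}{W_{i+1}(u_0)}\le e^{2\lambda_is+2+\lambda m_i}.$$
Since $\lambda_is\ge4$, we have $2\lambda_is+2\le\frac52\lambda_is$. Take logarithms and use $\lambda_i/\lambda=d^{1/t}$. ∎

**Proof of Theorem 3.1.** *Accuracy.* Let $x$ be good. Lemma B.2 gives $m_t\le3s+\frac52td^{1/t}s\le S/2$. By Markov's inequality, $\nu_t(B(u_0,S))\ge\frac12$. On this ball $q(x,\cdot)=0$, and everywhere $w_{t+1}\ge\nu_t$. The normalizing constant in (3) is therefore at least $\frac12$.

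Since $\lambda_ts=4$, Lemma B.1 gives $\sum_yw_{t+1}(y)\le e^{10}$. The normalizing constant is thus finite, and
$$\Pr[q(x,M(x))>r]\le2e^{10}e^{-2r}\le e^{11-2r}.$$

*Privacy.* Call a function $F:Z\to[0,\infty)$ *$a$-stable* if $F(x)\le e^{a\alpha\rho(x,x')}F(x')$ for all $x,x'$. Sums and suprema preserve $a$-stability. Stability constants add under products and quotients.

For fixed $u$ and $y$, the functions $e^{-2g(\cdot,u)}$ and $e^{-2q(\cdot,y)}$ are $2$-stable. Suppose every $w_i(\cdot,y)$ is $a_i$-stable. Then $W_i$ is $a_i$-stable, $\nu_i$ is $2a_i$-stable, and $w_{i+1}$ is $(2a_i+2)$-stable. Starting from $a_0=0$ gives $a_i=2^{i+1}-2$.

The weights in (3) are consequently $2^{t+2}$-stable. Their sum is positive and finite at a good dataset, so by stability it is positive and finite everywhere. The normalized probabilities are $2^{t+3}$-stable, as required. ∎

### B.2 Proof for Worst-Case Error

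Put $\mathsf D_x(\alpha)=\sup_ze^{-\alpha\rho(x,z)}\sigma(f(x),f(z))$. This is at most $\mathsf D(\alpha)$.

**Lemma B.3.** Let $Y$ have growth $d$ at scale $s$. There is a $2^{t+3}\alpha$-private mechanism $M_{\alpha,s}$ with countable range and the following property. If $N(f(B(x,r)),s)\le e^{\alpha r}$ for all $r>0$, then
$$\mathbb E\,\sigma(M_{\alpha,s}(x),f(x))\le12\,t\,d^{1/t}s+500\,\mathsf D_x(\alpha).$$

*Proof.* Apply Theorem 3.1 to the inverse sensitivity score
$$g(x,u)=\alpha\inf\{\rho(x,z):f(z)=u\},$$
with $\inf\emptyset=\infty$. We have $g(x,f(x))=0$ and $\{g(x,\cdot)<k\}\subseteq f(B(x,k/\alpha))$. The hypothesis therefore makes $x$ good.

Let $y$ be the output and put $Q=q(x,y)$. For each $\delta>0$ there is a dataset $z$ with $\sigma(y,f(z))\le S$ and $\alpha\rho(x,z)\le Q+\delta$. Letting $\delta\to0$ gives $\sigma(y,f(x))\le S+\mathsf D_x(\alpha)e^Q$. Finally,
$$\mathbb Ee^Q\le1+\int_0^\infty e^r\min\{1,e^{11-2r}\}\,dr=2e^{11/2}<500.\qquad∎$$

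**Proof of Theorem 3.2.** We may assume $\mathsf E(\alpha)<\infty$. Fix $s>\mathsf E(\alpha)$, so that the packing hypothesis of Lemma B.3 holds at every dataset.

In the doubling case, $Y$ has growth $d$ at scale $s$. If instead $\alpha\operatorname{diam}(Z)\le d$, then $Z$ is a ball of radius $d/\alpha$, so $N(f(Z),s)\le e^d\le4^d$. The growth condition then holds after replacing $Y$ by $f(Z)$. Apply Lemma B.3 and let $s$ decrease to $\mathsf E(\alpha)$. ∎

### B.3 Proof for Instance Optimality

**Proof of Theorem 3.3.** We choose a scale privately and then use Lemma B.3. Write $R(x,p)=\mathsf A_{x,p}(\alpha)$, and put
$$L=\log(8\Delta/\eta),\qquad r_0=2dL/\alpha=r/4,\qquad m=\lceil\log_2(8\Delta/\eta)\rceil.$$
For $k=0,\dots,m$, let $s_k=2^k\eta$ and
$$b_k(x)=\sup\{p\in[0,4r_0]:8R(x,p)\le s_k\}.$$
Set $b_{-1}=0$. Since $s_m\ge8\Delta$, we have $b_m=4r_0$. Each $b_k$ is $1$-Lipschitz, because $B(x',p-\rho(x,x'))\subseteq B(x,p)$.

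*Choosing the scale.* Choose $k\in\{0,\dots,m\}$ with probability proportional to $e^{\alpha v_k(x)}$, where
$$v_k(x)=\min\{b_k(x)-2r_0,\ 2r_0-b_{k-1}(x)\}.$$
Each $v_k$ is $1$-Lipschitz, so this step is $2\alpha$-private. Then output $M_{2\alpha,s_k}(x)$. Multiplying the two probability ratios shows that the whole mechanism is private with parameter $2\alpha+2^{t+4}\alpha\le2^{t+5}\alpha$.

The first $k$ with $b_k(x)\ge2r_0$ has $v_k(x)\ge0$. Since $m+1\le e^L$, the chosen index satisfies
$$\Pr[v_k(x)\le-r_0]\le(m+1)e^{-2L}\le e^{-L}\le\eta/\Delta.$$
This event contributes at most $\eta$ to the expected error.

*Error at the chosen scale.* Suppose $v_k(x)>-r_0$, and write $R=R(x,4r_0)$. Then $b_k(x)>r_0$, so $8R(x,r_0)\le s_k$. Also $b_{k-1}(x)<3r_0$, so either $k=0$ or $s_{k-1}<8R$. In both cases $s_k\le16R+\eta$.

For $p\le r_0$, Lemma 2.1 gives $N(f(B(x,p)),s_k)\le e^{2\alpha p}$. For $p>r_0$, the same bound follows from
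$$N(Y,s_k)\le N(Y,\eta)\le(4\lceil\Delta/\eta\rceil)^d\le e^{dL}\le e^{2\alpha p}.$$
Next, $\mathsf D_x(2\alpha)\le2R+\eta$. For datasets in $B(x,r_0)$ this follows from Lemma 2.1, and for the others from $\Delta e^{-2\alpha r_0}\le\eta$.

By Lemma B.3, the total expected error is at most
$$12td^{1/t}(16R+\eta)+500(2R+\eta)+\eta\le1200\,td^{1/t}(R+\eta).\qquad∎$$

### B.4 Proof for List Decoding

**Proof of Theorem 3.4.** (i) Let $M$ be the estimator. Take $L_r(x)$ to be a maximal $2s$-separated subset of
$$T_r(x)=\bigl\{u:\Pr[\sigma(M(x),u)\le s]\ge\tfrac34e^{-\alpha r}\bigr\}.$$
The $s$-balls around its points are disjoint, so $|L_r(x)|\le\frac43e^{\alpha r}$. As in Lemma 2.1, this implies $|L_r(x)|\le e^{2\alpha r}$.

By Markov's inequality, $\theta(P)\in T_0(z)$ with probability at least $1-4\beta$ over $z\sim P^n$. For such $z$, privacy gives $\theta(P)\in T_r(x)$ whenever $\rho(x,z)\le r$. By maximality, $L_r(x)$ has a point within $2s$ of $\theta(P)$.

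(ii) Put $\ell=11+\log(1/\beta)$, and apply Theorem 3.1 to the $\ell\alpha$-score
$$g(x,u)=\ell\alpha\inf\{\rho(x,z):\text{the decoder recovers }u\text{ from }z\text{ at radius }s\}.$$
The set $\{g(x,\cdot)<k\}$ is covered by the $s$-balls around the points of $L_{\lfloor k/(\ell\alpha)\rfloor}(x)$, and this list has size at most $e^k$.

With probability at least $1-\beta$, the decoder recovers $\theta(P)$ from the sample $z$. In that case $g(z,\theta(P))=0$, so $z$ is good. With conditional probability at least $1-\beta$, the output $y$ then satisfies $q(z,y)\le\ell/2$.

Scores take finitely many values, so the infima are attained. Hence there are $u$ and $z'$ such that $\sigma(y,u)\le S$, the decoder recovers $u$ from $z'$, and $p:=\rho(z,z')\le1/(2\alpha)$. The list $L_p(z)$ has size at most $e^{1/2}<2$. Its only element is within $s$ of both $u$ and $\theta(P)$. Therefore $\sigma(y,\theta(P))\le S+2s\le14\,td^{1/t}s$. ∎

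## C Constructing Examples in Section 4

### C.1 Proof of Example 4.1

Write $d_j=K^j$, so that $\log_2|Z|=\sum_jd_j\le2K^m$.

*The packing scales.* A $\rho$-ball of radius below $1$ is a single point. Since $\rho$ is integer valued, it remains to consider integer radii $r\ge1$. Two points of such a ball that agree on all blocks with $d_j<2Kr$ have $\sigma$-distance at most $1$. We count the possible values of these blocks.

The blocks with $d_j\le r$ have at most $2r$ bits in total. At most two blocks have $r<d_j<2Kr$, and each of them takes at most $(ed_j/r)^r\le(2eK)^r$ values in the ball. Thus
$$N(B(x,r),1)\le4^r(2eK)^{2r}\le K^{3r}=e^{\alpha r},$$
which gives $\mathsf E(\alpha)\le1$. Since $\sigma\le\rho$, we also have $\mathsf D(\alpha)\le\sup_r2re^{-\alpha r}\le1$.

*The optimal error.* Let $M$ be $\varepsilon$-private with worst-case expected error at most $\sqrt K/2$. Put $p(x,y)=\Pr[M(x)=y]$ and $\delta=K^{-1/2}$. Define
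$$G=\{(x,y):\sigma(x,y)\le\sqrt K\}=\{(x,y):H_j(x,y)\le\delta d_j\text{ for all }j\}.$$
Markov's inequality gives $\sum_{(x,y)\in G}p(x,y)\ge|Z|/2$.

For $(x,y)\in G$, call $(x',y)$ a *successor* if $x'$ is obtained by flipping, in each block, one bit at which $x$ agrees with $y$. Then $\rho(x,x')=1$, so $p(x,y)\le e^\varepsilon p(x',y)$.

Each pair in $G$ has at least $\prod_j(1-\delta)d_j$ successors. Each pair is a successor of at most $\prod_j(\delta d_j+1)\le\prod_j2\delta d_j$ pairs in $G$. Summing over all pairs in $G$ and their successors gives
$$\frac{|Z|}2\prod_j(1-\delta)d_j\le e^\varepsilon|Z|\prod_j2\delta d_j.$$
Since $K\ge2^{12}$, it follows that
$$e^\varepsilon\ge\frac12\left(\frac{1-\delta}{2\delta}\right)^m>\left(\frac{\sqrt K}8\right)^m\ge K^{m/4}=e^{c\alpha}.$$
No $c\alpha$-private mechanism therefore has error at most $\sqrt K/2$. ∎

### C.2 Proof of Theorem 4.2

Let $c_1,c_2,\dots$ list every positive integer infinitely often. Let $Z_i$ be the space of Example 4.1 with parameters $c_i$ and $K_i$, and put
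$$n_i=K_i^{12c_i},\qquad\alpha_i=3n_i\log K_i,\qquad T_i=1+\sum_{j<i}|Z_j|.$$
Set $n_0=1$. Choose the integers $K_i$ in turn, each large enough that
$$K_i\ge\max\{2^{12},n_{i-1}\},\qquad e^{\alpha_i/n_{i-1}}\ge\max\{T_i,n_i\},\qquad T_i\le4^{n_i}.\tag{5}$$

Divide both metrics on $Z_i$ by $n_i$. Its $\rho$-diameter becomes $1$, and its $\sigma$-diameter becomes $\delta_i=K_i/n_i\le1/n_{i-1}$. In particular, the $\delta_i$ decrease.

Let $Z$ be the disjoint union of the $Z_i$. Between $Z_i$ and $Z_j$ with $i\ne j$, set $\rho=1$ and $\sigma=\max\{\delta_i,\delta_j\}$. For both functions, the distances between components form an ultrametric and are at least the diameters of the components involved. So both are metrics, and $\sigma\le\rho\le1$.

We claim that $\mathsf E(\alpha_i)\le1/n_i$ and $\mathsf D(\alpha_i)\le1/n_i$. It suffices to show that each $\rho$-ball $B$ of radius $r$ satisfies
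$$N(B,1/n_i)\le e^{\alpha_ir},\qquad\operatorname{diam}_\sigma B\le e^{\alpha_ir}/n_i.$$
If $r<1$, the ball lies in a single component $Z_j$.

- If $j=i$, the bounds follow from Appendix C.1 after rescaling.
- If $j>i$, then $\operatorname{diam}_\sigma B\le\delta_{i+1}\le1/n_i$, which gives both bounds.
- If $j<i$, then either $B$ is a single point or $r\ge1/n_{i-1}$. In the latter case, (5) gives both bounds.

If $r\ge1$, then $B=Z$. The union of all components after $Z_i$ has $\sigma$-diameter at most $1/n_i$. Hence $N(Z,1/n_i)\le T_i+|Z_i|\le2\cdot4^{n_i}\le e^{\alpha_i}$. Also $\operatorname{diam}_\sigma Z\le1\le e^{\alpha_i}/n_i$. This proves the claim.

Given a mechanism on $Z$, restrict its inputs to $Z_i$ and replace any output outside $Z_i$ by a fixed point of $Z_i$. This preserves privacy and does not increase the error. Example 4.1 now gives
$$\mathsf A(c_i\alpha_i)\ge\frac{\sqrt{K_i}}{2n_i}\ge\frac{\sqrt{K_i}}4\bigl(\mathsf E(\alpha_i)+\mathsf D(\alpha_i)\bigr).$$
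Since $\alpha_i\le K_i^{13c_i}$, we have $\sqrt{K_i}\ge\alpha_i^{1/(26c_i)}$. Moreover, $\mathsf D(\alpha_i)>0$ because $Z$ has more than one point. Finally, $\alpha_i\to\infty$ and each value of $c$ occurs infinitely often. ∎

### C.3 Proof of Example 4.3

Balls of radius below $1$ are single points. For $r\ge1$, let $j\le m$ be the largest index with $K^{j-1}\le r$. In a ball of radius $r$, exactly the first $j$ blocks vary. Points of the ball that agree on the first $j-1$ blocks have $\sigma$-distance at most $1$. Hence
$$N(B(x,r),1)\le2^{2K^{j-1}}\le e^{2r}.$$
The $\sigma$-diameter of the ball is $j\le r\le e^{2r}$. Thus $\mathsf E(2)\le1$ and $\mathsf D(2)\le1$.

Let $M$ be $(K/2)$-private, and draw its input uniformly from $Z$. Condition on every block except block $j$. The remaining $2^{K^j}$ inputs are at mutual distance $K^{j-1}$. Comparing each with one fixed input shows that $M$ reproduces block $j$ with probability at most
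$$e^{K^j/2}\,2^{-K^j}\le\tfrac12,$$
where we used $K\ge4$. Summing over the blocks gives expected error at least $m/2$. ∎

### C.4 Proof of Example 4.4

Let $x_v=(v,\dots,v)$. The query equals $v$ throughout each ball of radius below $n/2$ around $x_v$, so the local minimax error there is zero.

Fix $v_0\in Y$. Every $\varepsilon$-private mechanism satisfies
$$\sum_{v\in Y}\Pr[M(x_v)=v]\le e^{\varepsilon n}\sum_{v\in Y}\Pr[M(x_{v_0})=v]\le2^{d-1}.$$
One of the $2^d$ terms on the left is therefore at most $1/2$. ∎
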